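\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\MSFE}{\operatorname{MSFE}}
\newcommand{\SX}{\Sigma_{\Xi_P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{\textbf{A short proof of the total error formula for finite sample forecasting with estimated ARMA processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Grigoryeva and Ortega on the total error of finite sample forecasts with estimated ARMA models. The proof rests on an exact factorization of the forecast error filter, in which the parameter error appears as a linear factor. The exact and the approximate error formulas then come out of a single second moment computation, without the Delta Method. The same argument bounds the terms that the approximation discards and reduces its sixfold sum to a single one. As a complement, we show that for maximum likelihood estimation on a compact parameter set the approximation holds up to $o(1/T)$ as soon as the innovations have finite variance.
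\end{abstract}

\noindent\textbf{Key Words:} ARMA, finite sample forecasting, multistep forecasting, estimation error, temporal aggregation.

\section{Introduction}

The mean square forecasting error (MSFE) of a correctly specified time series model has two sources. The innovations that arrive after the end of the sample produce the {\bfi characteristic error}, and the use of estimated coefficients produces the {\bfi estimation error}. Their sum is the {\bfi total error}.

The large sample behavior of the total error for ARMA processes goes back to Bloomfield~\cite{Blo72} and Yamamoto~\cite{Yam81}; a textbook treatment, based on applying the Delta Method to the forecast, is in~\cite{Lut05}. Chan and Ing~\cite{CI11} and Chan, Huang, and Ing~\cite{CHI13} have justified such expansions in the harder situation where one sample serves for both estimation and prediction. Their proofs go through uniform moment bounds and require higher moments and a regularity condition on the law of the innovations.

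This paper is concerned with the main error formula of Grigoryeva and Ortega~\cite[Theorem 3.3]{GO12}, on which their analysis of temporal aggregates is built (see also~\cite{GO14,GO15}). For a finite nonstationary sample of length $T$ and an independent estimator, it gives the total error exactly, together with an explicit approximation to order $1/T$. The original proof expands the MSFE as a multiple sum, applies the Delta Method to more than $2T$ coefficients of the causal and invertible representations, linearizes the forecast, and expands the MSFE again. A second derivation of the approximation~\cite[Appendix 7.4]{GO12} starts from L\"utkepohl's formula and contracts a sum over eight indices. Neither derivation bounds the discarded terms.

We keep from the original proof only the use of the orthogonality of the innovations, and replace the rest by an identity between power series whose verification takes two lines (Lemma~\ref{lemma}). This has three advantages:
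\begin{itemize}
\item The MSFE is computed once. Each of the two formulas in the theorem is the expansion of the squared norm of a sum of two series, and no multiple sum has to be rearranged.
\item The identity is exact and contains the parameter error as a factor, so the Delta Method is not needed. The remainder is controlled by a geometric series, uniformly in the sample length.
\item The approximate formula is obtained as a single sum that can be evaluated without the Jacobian algorithm of~\cite[Appendix 7.2]{GO12}.
\end{itemize}
The two ingredients of the identity are known. The expression for the multistep error filter of a fitted model is classical and is used, for instance, by McElroy and Wildi~\cite{MW13}. The linear relation between filtered residual errors and parameter errors comes from the analysis of recursive estimators by Ljung~\cite{Lju77} and Solo~\cite{Sol79}. Our contribution is to combine them into a proof of the finite sample theorem.

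The complete proof is in Appendices~\ref{proof lemma} and~\ref{proof theorem}. It uses nothing from Sections~\ref{discarded} and~\ref{aggregates}, which contain complements.

\section{Finite samples of estimated ARMA processes}

This section fixes the model and the hypotheses on the estimator, which are those of~\cite{GO12}.

\subsection{Causal filters and presets}

Fix the orders $p,q$ and put $r:=\max\{p,q\}$. For $b\in\mathbb{R}^{p+q}$ define
\[
\Phi_b:=1-\sum_{i=1}^p b_iz^i,\qquad \Theta_b:=1+\sum_{j=1}^q b_{p+j}z^j,\qquad
\Psi_b:=\frac{\Theta_b}{\Phi_b}=\sum_{i\ge0}\psi_i(b)z^i,\qquad
\Pi_b:=\frac{\Phi_b}{\Theta_b}=\sum_{j\ge0}\pi_j(b)z^j .
\]
The coefficients $\psi_i(b)$ and $\pi_j(b)$ are polynomials in $b$. Let $\cB$ be the bounded open set of {\bfi causal and invertible} parameters, that is, those for which $\Phi_b\Theta_b$ has no zeros in $|z|\le1$. The true parameter is $\beta\in\cB$, and we omit $b$ from the notation when $b=\beta$.

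All time series start at $t=1-r$ and are taken to be zero before. A formal power series $F=\sum_nF_nz^n$ acts on them through the finite sums $F(L)y_t:=\sum_{n=0}^{t-1+r}F_ny_{t-n}$, and $(FG)(L)=F(L)G(L)$. The finite sample model, as written in~\cite[equation (7.1)]{GO12}, is
\begin{equation}\label{model}
X_t=\Psi(L)\varepsilon_t=\sum_{i=0}^{t-1+r}\psi_i\varepsilon_{t-i},\qquad \{\varepsilon_t\}_{t\ge 1-r}\sim{\rm IID}(0,\sigma^2),\quad \sigma^2>0.
\end{equation}
The values with $t\le0$ form the (enlarged) {\bfi preset}, and the information set is $\mathcal{F}_T:=\sigma(X_{1-r},\dots,X_T)$.

\subsection{The estimator}

The estimator $\widehat\beta$ takes values in the closure of $\cB$, and hats denote evaluation at $b=\widehat\beta$. It is computed from a second sample, independent of $\{\varepsilon_t\}$, and it is asymptotically normal:
\begin{equation}\label{normal}
Z_T:=\sqrt T\,(\widehat\beta-\beta)\xrightarrow{\ {\rm dist}\ }Z\sim N(0,\Sigma_\beta).
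\end{equation}
Nothing else about $\widehat\beta$ is used in the main theorem. We will need the vector of power series
\[
s(z)=\sum_{n\ge1}s_nz^n:=\Big(\frac z\Phi,\dots,\frac{z^p}\Phi,\frac z\Theta,\dots,\frac{z^q}\Theta\Big)'
\]
and the matrix $\Gamma:=\sum_{n\ge1}s_ns_n'$. The case stated in~\cite{GO12} is that of the Gaussian maximum likelihood estimator. For it, \eqref{normal} is classical, with $\Sigma_\beta=\Gamma^{-1}$, whenever $\Phi$ and $\Theta$ have degrees $p$ and $q$ and no common zeros~\cite[Sections 8.8 and 10.8]{BD91}; see also Proposition~\ref{mean}.

\section{The total error of forecasts with estimated processes}

We first state the factorization and the theorem, and then look more closely at the terms that the approximate formula leaves out.

\subsection{The error filter and the total error formula}

Fix a horizon $h\ge1$ and put $P:=T+h-1+r$. We split $\Psi_b=A_b+H_b$, where
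\[
A_b:=\sum_{i=0}^{h-1}\psi_i(b)z^i,\qquad H_b:=\sum_{i\ge h}\psi_i(b)z^i,
\]
and we call $\cE_b:=\Psi-H_b\Pi_b\Psi$ the {\bfi error filter}. For $v\in\mathbb{R}^{p+q}$ we write $S_v:=v's(z)$.

\begin{lemma}[Factorization of the error filter]\label{lemma}
For every $b\in\mathbb{R}^{p+q}$,
\begin{equation}\label{factor}
\cE_b=A_b-G_b\,S_{b-\beta},\qquad\text{where}\quad G_b:=A_b\,\Theta/\Theta_b .
\end{equation}
\end{lemma}

Let $J$ be the Jacobian at $\beta$ of the map $b\mapsto\Xi_P(b):=(\psi_1(b),\dots,\psi_P(b),\pi_1(b),\dots,\pi_P(b))'$ and let $\SX:=J\Sigma_\beta J'$. We also define
\[
g_n:=\sum_{i=0}^{h-1}\psi_is_{n-i}\quad(n\ge h),\qquad
\Lambda:=\{(i,j,k)\in\mathbb{Z}^3:\ i\ge h,\ j,k\ge0,\ i+j+k\le P\},
\]
and let $\Lambda_+$ be the part of $\Lambda$ where $j\ge1$. Sums over $\Lambda^2$ or $\Lambda_+^2$ run over pairs $(i,j,k),(i',j',k')$.

We can now state~\cite[Theorem 3.3]{GO12}, to which we have added the remainder estimate in~\eqref{expansion} and the single sum in~\eqref{approx}. The lemma and the theorem are proved in the appendices.

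\begin{theorem}[Grigoryeva and Ortega]\label{main}
Let $X$ be as in~\eqref{model} and let $\widehat\beta$ be an independent estimator that satisfies~\eqref{normal}. Then:
\begin{enumerate}
\item[\bf(i)] The forecast of $X_{T+h}$ based on $\mathcal{F}_T$ that is optimal for the model with the estimated coefficients is
\begin{equation}\label{forecast}
\widehat{X_{T+h}}=\sum_{i=h}^{P}\widehat\psi_i\,\tilde\varepsilon_{T+h-i},\qquad\text{where}\quad
\tilde\varepsilon_t:=\sum_{j=0}^{t-1+r}\widehat\pi_jX_{t-j}.
\end{equation}
\item[\bf(ii)] Its total error is
\begin{align}
\MSFE\big(\widehat{X_{T+h}}\big)=\sigma^2\sum_{i=0}^{h-1}\psi_i^2
+\sigma^2\Bigg[&\sum_{i=h}^P\psi_i^2-2\sum_{\Lambda}\psi_{i+j+k}\psi_k\,E\big[\widehat\psi_i\widehat\pi_j\big]\notag\\
&+\sum_{\Lambda^2}\psi_k\psi_{k'}\,E\big[\widehat\psi_i\widehat\pi_j\widehat\psi_{i'}\widehat\pi_{j'}\big]\,\delta_{i+j+k,\,i'+j'+k'}\Bigg].\label{exact}
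\end{align}
\item[\bf(iii)] The total error is the mean of $R_T:=E\big[(X_{T+h}-\widehat{X_{T+h}})^2\mid\widehat\beta\,\big]$, and
\begin{equation}\label{expansion}
R_T=\sigma^2\sum_{i=0}^{h-1}\psi_i^2+\frac{\sigma^2}{T}\sum_{n=h}^P(g_n'Z_T)^2+O_{\mathbb P}\big(T^{-3/2}\big).
\end{equation}
Discarding the last term and averaging over the limit law of $Z_T$ gives the approximation
\begin{equation}\label{approx}
\MSFE\big(\widehat{X_{T+h}}\big)\simeq\sigma^2\sum_{i=0}^{h-1}\psi_i^2+\frac{\sigma^2}{T}\,\Omega_P,\qquad
\Omega_P:=\sum_{n=h}^Pg_n'\Sigma_\beta\, g_n,
\end{equation}
and, for every $T$,
\begin{align}
\Omega_P={}&\sum_{i=h}^P(\SX)_{i,i}+2\sum_{\Lambda_+}\psi_i\psi_k\,(\SX)_{i+j+k,\,j+P}\notag\\
&+\sum_{\Lambda_+^2}\psi_i\psi_k\psi_{i'}\psi_{k'}\,(\SX)_{j+P,\,j'+P}\,\delta_{i+j+k,\,i'+j'+k'}.\label{omega}
\end{align}
\end{enumerate}
\end{theorem}

\begin{remark}\normalfont
In~\cite{GO12} the sums in~\eqref{omega} start at $j=0$ and $j'=0$. The extra terms stand for covariances with the constant $\widehat\pi_0=1$ and therefore vanish. If the index $0+P$ is instead read literally, it points to $\psi_P$. In the notation of Appendix~\ref{proof theorem}, this replaces $\Omega_P=E\|AS_Z\|^2$ by $E\|AS_Z+\dot\psi_PH\Psi\|^2$. Since $\dot\psi_P$ is the $P$th coefficient of $\Psi S_Z$, the difference is geometrically small in $T$, and the approximation holds under either reading. \quad$\blacksquare$
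\end{remark}

\begin{remark}\normalfont
The forecast made with the parameter $b$ is $X_{T+h}-\cE_b(L)\varepsilon_{T+h}$, and the first $h$ coefficients of $\cE_b$ do not depend on $b$. By~\eqref{factor}, its gradient at $\beta$ is $D=\sum_{n=h}^Pg_n\varepsilon_{T+h-n}$, and so $E[D'\Sigma_\beta D]=\sigma^2\Omega_P$. This is the agreement with L\"utkepohl's formula established in~\cite[Theorem 3.4(i)]{GO12}. \quad$\blacksquare$
\end{remark}

\subsection{On the discarded terms}\label{discarded}

The two operations that lead from~\eqref{expansion} to~\eqref{approx} are the ones by which the approximation is obtained in~\cite[Appendix 7.3]{GO12}. By~\eqref{expansion}, the variable $T\big(R_T-\sigma^2\sum_{i<h}\psi_i^2\big)$ converges in law to $\sigma^2\sum_{n\ge h}(g_n'Z)^2$, whose mean is $\sigma^2\lim\Omega_P$.

Convergence of the means is a stronger assertion, which~\eqref{normal} alone cannot give: moving $\widehat\beta$ to a fixed wrong value on an event of probability $T^{-1/2}$ preserves~\eqref{normal} and can add a term of order $T^{-1/2}$ to the MSFE. The next result, which goes beyond~\cite{GO12}, provides this stronger assertion.

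\begin{proposition}\label{mean}
Let $\cC\subset\cB$ be a compact neighborhood of $\beta$.
\begin{enumerate}
\item[\bf(i)] If, in Theorem~\ref{main}, $\widehat\beta$ takes values in $\cC$ and $\{|Z_T|^2\}$ is uniformly integrable, then the two sides of~\eqref{approx} differ by $o(1/T)$. This remains true when the sample used for forecasting is generated by the ARMA recursions from any fixed square integrable preset.
\item[\bf(ii)] Suppose that $\Gamma$ is nonsingular and that $\widehat\beta$ maximizes over $\cC$ the Gaussian likelihood, for the model~\eqref{model}, of an independent copy of $(X_{1-r},\dots,X_T)$. Then~\eqref{normal} holds with $\Sigma_\beta=\Gamma^{-1}$ and $\{|Z_T|^2\}$ is uniformly integrable, so that {\bf(i)} applies.
\end{enumerate}
\end{proposition}

\begin{remark}\normalfont
Unlike the approximation, the exact formula~\eqref{exact} does not extend beyond~\eqref{model} to arbitrary presets. For an AR(1) model with coefficient $\phi\ne0$ and $h=1$, the total error is $\sigma^2+E[(\widehat\phi-\phi)^2]\,E[X_T^2]$, which depends on $E[X_0^2]$. \quad$\blacksquare$
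\end{remark}

\section{Forecasting of linear temporal aggregates. Examples.}\label{aggregates}

Temporal aggregates require no new computation. Suppose that $\sum_{h=1}^Kw_hX_{T+h}$ is predicted by $\sum_{h=1}^Kw_h\widehat{X_{T+h}}$, and indicate the horizon by a superscript. The error filter, applied at time $T+K$, is
\[
\sum_{h=1}^Kw_hz^{K-h}\cE^{(h)}_b=A^{\mathbf w}_b-A^{\mathbf w}_b\,\frac{\Theta}{\Theta_b}\,S_{b-\beta},
\qquad\text{with}\quad A^{\mathbf w}_b:=\sum_{h=1}^Kw_hz^{K-h}A^{(h)}_b .
\]
The polynomial $A_b^{\mathbf w}$ has degree less than $K$, and the first $K$ coefficients of the filter are those of $A^{\mathbf w}_\beta=:\sum_{i<K}a_iz^i$. Hence the proof of~\eqref{expansion} and~\eqref{approx} applies with $K$ in place of $h$ and $a_0,\dots,a_{K-1}$ in place of $\psi_0,\dots,\psi_{h-1}$. This gives the approximation of~\cite[Theorem 4.7]{GO12} as a single sum.

\begin{example}{One step ahead forecasts.}\normalfont\ 
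For $h=1$ we have $g_n=s_n$. If $\Sigma_\beta=\Gamma^{-1}$, then $\Omega_P$ increases to $\operatorname{tr}(\Gamma^{-1}\Gamma)=p+q$, and we recover the classical value $\sigma^2(1+(p+q)/T)$. \quad$\blacksquare$
\end{example}

\begin{example}{A seasonal {\rm MA($q$)} model.}\normalfont\ 
Let $X_t=\varepsilon_t+\theta\varepsilon_{t-q}$ with $q\ge2$ and $0<|\theta|<1$, and let all $q$ coefficients be estimated by maximum likelihood. Then $s_{mq+j}=(-\theta)^me_j$ for $m\geq 0$ and $1\le j\le q$, where $e_j$ is the $j$th unit vector, and $\Sigma_\beta=(1-\theta^2)I$. For $h\le q$ we have $g_n=s_n$, and so
\[
\lim_{T\to\infty}\Omega_P=q-(h-1)(1-\theta^2).
\]
The characteristic error equals $\sigma^2$ at all these horizons. To order $1/T$, the total error therefore decreases with the horizon, as was observed numerically for $q=10$ and $\theta=0.3$ in~\cite[Section 5.1]{GO12}. \quad$\blacksquare$
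\end{example}

\section{Conclusions}

Given the estimator, the total error is $\sigma^2$ times the sum of the squares of the first $P+1$ coefficients of one power series. The definition of this series gives the exact formula of Grigoryeva and Ortega. Its factorization gives their approximate formula, with a bound on the remainder and in a form that extends directly to temporal aggregates. The independence of the estimation and forecasting samples is essential to this argument, as it is in~\cite{GO12}; for the case of a single sample we refer to~\cite{CI11,CHI13}.

\section{Appendices}

\subsection{Proof of Lemma~\ref{lemma}}\label{proof lemma}

The definitions of $\Phi_b$, $\Theta_b$, and $s$ give $\Theta_b/\Theta-\Phi_b/\Phi=S_{b-\beta}$. Multiplication by $\Theta/\Theta_b$ yields
\begin{equation}\label{residual}
\Pi_b\Psi=1-(\Theta/\Theta_b)\,S_{b-\beta}.
\end{equation}
Since $\Psi_b\Pi_b=1$, we have $\cE_b=(\Psi_b-H_b)\Pi_b\Psi=A_b\Pi_b\Psi$, and~\eqref{factor} follows. \quad$\blacksquare$

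\subsection{Proof of Theorem~\ref{main}}\label{proof theorem}

For power series $F$ and $G$ we write $\langle F,G\rangle:=\sum_{n=h}^PF_nG_n$, $\|F\|^2:=\langle F,F\rangle$, and $|F|_1:=\sum_{n\geq0}|F_n|$. Note that $\|F\|\le|F|_1$ and $|FG|_1\le|F|_1|G|_1$.

\begin{enumerate}
\item[\bf(i)] In the model with parameter $b$ we have $X_{T+h}=A_b(L)\varepsilon_{T+h}+(H_b\Pi_b)(L)X_{T+h}$. The first term is centered and independent of $\mathcal{F}_T$. The second is $\mathcal{F}_T$-measurable, so it is the conditional expectation of $X_{T+h}$. At $b=\widehat\beta$ it equals~\eqref{forecast}.

\item[\bf(ii)] By~\eqref{model}, $X_{T+h}-\widehat{X_{T+h}}=\cE_{\widehat\beta}(L)\varepsilon_{T+h}$. The first $h$ coefficients of $\cE_b$ are $\psi_0,\dots,\psi_{h-1}$, because $z^h$ divides $H_b$. The innovations are orthogonal and independent of $\widehat\beta$, and therefore
\begin{equation}\label{risk}
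R_T=\sigma^2\sum_{i=0}^{h-1}\psi_i^2+\sigma^2\|\cE_{\widehat\beta}\|^2 .
\end{equation}
Now take expectations in
\[
\|\cE_{\widehat\beta}\|^2=\|\Psi\|^2-2\langle\Psi,\widehat H\widehat\Pi\Psi\rangle+\|\widehat H\widehat\Pi\Psi\|^2;
\]
they are finite because $\widehat\beta$ is bounded. Up to degree $P$, the series $\widehat H\widehat\Pi\Psi$ is $\sum_\Lambda\widehat\psi_i\widehat\pi_j\psi_kz^{i+j+k}$, so we obtain the three terms in the bracket of~\eqref{exact}.

\item[\bf(iii)] Let $b$ range over a compact neighborhood $\cC\subset\cB$ of $\beta$ and put $v:=b-\beta$. There is a $\rho<1$ such that each $\Theta_b$ is a product of $q$ factors $1-az$ with $|a|\le\rho$, whence $|1/\Theta_b|_1\le(1-\rho)^{-q}$. The numerator of $G_b-A=(A_b\Theta-A\Theta_b)/\Theta_b$ is a polynomial in $(z,b)$ that vanishes at $b=\beta$. Thus $|G_b-A|_1=O(|v|)$, and also $|S_v|_1=O(|v|)$. As $A_b$ has degree less than $h$, Lemma~\ref{lemma} gives $\|\cE_b\|=\|G_bS_v\|$, and hence
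\begin{equation}\label{cubic}
\big|\,\|\cE_b\|^2-\|AS_v\|^2\big|=\big|\langle(G_b-A)S_v,(G_b+A)S_v\rangle\big|\le c\,|v|^3,
\end{equation}
with $c$ independent of $P$ and of $b\in\cC$. Here $\|AS_v\|^2=\sum_{n=h}^P(g_n'v)^2$. By~\eqref{normal}, $Z_T$ is bounded in probability and $\mathbb P(\widehat\beta\in\cC)\to1$, so~\eqref{risk} and~\eqref{cubic} with $v=Z_T/\sqrt T$ prove~\eqref{expansion}. Moreover $E\|AS_Z\|^2=\Omega_P$, which gives~\eqref{approx}.

It remains to check~\eqref{omega}. Let a dot denote the coefficientwise derivative at $\beta$ in the direction $Z$. Logarithmic differentiation of $\Theta_b/\Phi_b$ gives $\dot\Psi=\Psi S_Z$ and $\dot\Pi=-\Pi S_Z$. Hence $AS_Z=(\Psi-H)S_Z=\dot\Psi+H\dot\Pi\Psi$ and
\[
\Omega_P=E\|\dot\Psi\|^2+2E\langle\dot\Psi,H\dot\Pi\Psi\rangle+E\|H\dot\Pi\Psi\|^2 .
\]
These are the three terms of~\eqref{omega}. Indeed, $\dot\pi_0=0$, so $H\dot\Pi\Psi$ is $\sum_{\Lambda_+}\psi_i\dot\pi_j\psi_kz^{i+j+k}$ up to degree $P$, and $(\dot\psi_1,\dots,\dot\psi_P,\dot\pi_1,\dots,\dot\pi_P)'=JZ$ is centered with covariance matrix $\SX$. \quad$\blacksquare$
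\end{enumerate}

\subsection{Proof of Proposition~\ref{mean}}

Choose $\rho<1$ such that $\Phi_b\Theta_b$ has no zeros in $|z|\le1/\rho$ for $b\in\cC$. All the coefficient bounds below are Cauchy estimates on this disk and are uniform in $b\in\cC$. The constant $c$ may change from one occurrence to the next.

\begin{enumerate}
\item[\bf(i)] By~\eqref{risk} and~\eqref{cubic}, $T$ times the remainder in~\eqref{expansion} is bounded in absolute value by $c|Z_T|^2|\widehat\beta-\beta|$. This variable is uniformly integrable and tends to zero in probability, so its mean tends to zero. Uniform integrability also gives $E[Z_TZ_T']\to\Sigma_\beta$. Since $\sum_n|g_n|^2<\infty$, the first claim follows.

Let now $X^*$ be generated from another square integrable preset and the same innovations $\varepsilon_1,\varepsilon_2,\dots$ The difference $d:=X^*-X$ satisfies $\Phi(L)d_t=0$ for $t>q$, so $d_t$ has $L^2$ norm $O(\rho^t)$. The two forecast errors differ by $(\widehat A\widehat\Pi)(L)d_{T+h}$, and the $n$th coefficient of $A_b\Pi_b$ is $O(\rho^n)$. This difference has $L^2$ norm $O(T\rho^T)$, so the MSFE changes by $o(1/T)$.

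\item[\bf(ii)] We use the martingale central limit theorem~\cite{Bil61}: if $\{D_t\}$ is a stationary, ergodic, square integrable martingale difference sequence, then $T^{-1/2}\sum_{t=1}^TD_t$ converges in law to $N(0,E[D_1D_1'])$.

In this part $X$ and $\varepsilon$ refer to the estimation sample and are regarded as vectors of the Euclidean space $\mathbb{R}^{T+r}$. The map $X\mapsto\Pi_b(L)X$ is triangular with unit diagonal, so $\widehat\beta$ minimizes $|\Pi_b(L)X|^2$. By~\eqref{residual}, $\Pi_b(L)X=\varepsilon-u_b$, where $u_b:=(\Theta S_v/\Theta_b)(L)\varepsilon$ and $v=b-\beta$. Hence $\widehat\beta$ minimizes
\[
Q(b):=|u_b|^2-2\,\varepsilon\cdot u_b,\qquad\text{and}\qquad Q(\widehat\beta)\le Q(\beta)=0 .
\]

{\it Uniform integrability.} The filter that defines $u_b$ has no constant term and its $k$th coefficient is $O(\rho^k|v|)$. Therefore
\begin{equation}\label{upper}
|\varepsilon\cdot u_b|\le c\sqrt T\,|v|\,V_T,\qquad V_T:=\sum_{k\ge1}\rho^k|M_{k,T}|,\qquad M_{k,T}:=T^{-1/2}\sum_{t\le T}\varepsilon_t\varepsilon_{t-k}.
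\end{equation}
For fixed $k$, $M_{k,T}$ converges in law to $N(0,\sigma^4)$ and its second moment converges to $\sigma^4$, so $\{M_{k,T}^2\}_T$ is uniformly integrable. As $E[M_{k,T}^2]\le(1+r)\sigma^4$, the series for $V_T$ converges in $L^2$ uniformly in $T$. Thus $\{V_T^2\}$ is uniformly integrable.

Put $Y_t:=(\Phi\Theta s)(L)\varepsilon_t$. Then $v'Y=(\Phi\Theta_b)(L)u_b$, and so $\sum_{t\le T}(v'Y_t)^2\le c|u_b|^2$. The entries of $\Phi\Theta s$ are polynomials of degree at most $p+q$, and they are linearly independent because $\Gamma$ is nonsingular. Hence $\{Y_t\}_{t>p+q}$ is stationary and $(p+q)$-dependent, with nonsingular covariance matrix. Choose $a,\kappa>0$ such that $E[Y_tY_t'\mathbf 1_{\{|Y_t|\le a\}}]\ge2\kappa I$ for these $t$. A sum of $T$ uniformly bounded, centered, $(p+q)$-dependent variables has fourth moment $O(T^2)$. Markov's inequality, applied to the entries of the truncated matrices, shows that $\sum_{t\le T}Y_tY_t'\ge\kappa TI$ outside an event $N_T$ of probability $O(T^{-2})$.

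Outside $N_T$, the inequality $Q(\widehat\beta)\le0$ and~\eqref{upper} give $|Z_T|^2\le c|u_{\widehat\beta}|^2\le c|Z_T|V_T$. Since $\cC$ is bounded,
\[
|Z_T|^2\le c\,V_T^2+c\,T\,\mathbf 1_{N_T},
\]
and the right hand side is uniformly integrable.

{\it Asymptotic normality.} Put $W_t:=s(L)\varepsilon_t$ and $\zeta_T:=T^{-1/2}\sum_{t\le T}\varepsilon_tW_t$. The vector $W_t$ differs from its stationary version by $O(\rho^t)$ in $L^2$. The ergodic theorem and the martingale central limit theorem then give $T^{-1}\sum_{t\le T}W_tW_t'\to\sigma^2\Gamma$ in probability and $\zeta_T\to N(0,\sigma^4\Gamma)$ in law.

Let $v=y/\sqrt T$ with $y$ in a bounded set. The vector $u_b-v'W$ is obtained from $\varepsilon$ through the filter $(\Theta-\Theta_b)S_v/\Theta_b$, which has no constant term and whose $k$th coefficient is $O(\rho^k/T)$. Its norm is thus $O(|\varepsilon|/T)$ and its scalar product with $\varepsilon$ is $O(V_T/\sqrt T)$; both tend to zero in probability. Consequently, uniformly for bounded $y$,
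\[
Q\big(\beta+y/\sqrt T\big)=\sigma^2y'\Gamma y-2y'\zeta_T+o_{\mathbb P}(1).
\]
The sequences $Z_T$ and $y_T:=\sigma^{-2}\Gamma^{-1}\zeta_T$ are bounded in probability, and $\beta+y_T/\sqrt T\in\cC$ with probability tending to one. Comparing the values at $y=Z_T$ and $y=y_T$, we get $(Z_T-y_T)'\Gamma(Z_T-y_T)\le o_{\mathbb P}(1)$. Hence $Z_T$ has the same limit law as $y_T$, namely $N(0,\Gamma^{-1})$. \quad$\blacksquare$
\end{enumerate}

\end{document}
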